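# Sparse Superposition Codes Decoded in Polynomial Time within polylog(n)/√n of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian channel with fixed, known signal-to-noise ratio and capacity $\mathcal C$, we study codewords formed by adding an arbitrary subset of $L$ columns of a polynomial-size dictionary. The dictionary has Gaussian entries with designed variances. For large block length $n$ and every gap $\Delta$ from $(\log n)^9/\sqrt n$ to $\mathcal C/2$, we give such a code of rate at least $\mathcal C-\Delta$ and a decoder using polynomially many real arithmetic operations. The subset is recovered exactly except with polynomially small probability. The fraction of mistakes exceeds $\Delta$ with probability at most $\exp(-n\Delta^2/(\log n)^{16})$. With an outer code, the tradeoff between gap and block error is that of optimal codes, up to logarithmic factors.

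## I. Introduction

A sparse superposition code with a polynomial-time decoder can operate as close to the Gaussian channel capacity as an optimal code, apart from logarithmic factors.

The dictionary is an $n\times N$ matrix $X$, with $N=BL$. A message is a set of $L$ columns, with indicator vector $\beta$. The receiver sees
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
and the energy budget is $nP$. The rate is $n^{-1}\log\binom NL$, and the capacity is $\mathcal C=\frac12\log(1+P/\sigma^2)$. This is the unpartitioned form of the codes of Barron and Joseph [1], with the powers absorbed into the columns.

Barron and Joseph measured their adaptive successive decoder against optimal codes. If $\Delta\to0$ and $\Delta\sqrt n\to\infty$, the best error probability at rate $\mathcal C-\Delta$ has exponent of order $n\Delta^2$ [2]. A fixed error probability below $1/2$ requires $\Delta$ of order at least $n^{-1/2}$ [3]. Their decoder meets this benchmark, up to logarithms, when $\Delta$ is near $1/\log n$. For smaller gaps their analysis needs a dictionary of size exponential in $1/\Delta$.

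Here the benchmark is met, up to logarithms, for all gaps
$$(\log n)^9/\sqrt n\le\Delta\le\mathcal C/2, \tag{1}$$
with $B$ a fixed, sufficiently large power of $n$. Theorem 7 gives the statement, and Corollary 8 its form for block error.

Theorem 7 uses no outer code, so its encoder is just the linear map $\beta\mapsto X\beta$. It is therefore also a theorem on sparse recovery. Any given $L$-sparse binary vector is recovered exactly, with high probability, from
$$n\le \mathcal C^{-1}\log\tbinom NL+O\big(\sqrt n\,(\log n)^9\big)$$
noisy linear measurements. It applies equally to unsourced multiple access [4] under a constraint on total received energy. Let $L\asymp n/\log n$ transmitters each pick a uniformly random column, without cooperating. Two of them collide with probability at most $L/B$. Otherwise the theorem applies, and their total loss from capacity is that of one user, up to logarithms.

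Three ideas are involved.

1. **Power allocation.** The rows form $O(\log n)$ bands, whose sizes grow and then shrink geometrically. The column powers are found by deconvolution, so that the decoding curves match along their whole length.
2. **Second-order sensitivity.** The decoder may take nearly $\sqrt n$ steps, and its estimates cannot be expected to follow ideal ones to relative accuracy $n^{-1/2}$. We show that their deviation enters the residual interference only through its square, so accuracy near $n^{-1/4}$ suffices.
3. **Delayed cancellation.** Even that accuracy requires the component of the signal along every direction cancelled so far, and cancellation hides exactly those components. We let a fraction $2^{-j}$ of the rows cancel only once in $2^j$ steps. These slower rows still see most of what the faster ones have removed, and they measure it while continuing to serve in decoding.

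The result is asymptotic. The polynomial degree is large, and the optimal second-order constant is not obtained. Partitioned codes and unknown coefficient values are not treated.

Our statistics are the orthogonalized ones of [1], [5], combined with soft decisions as in Barron and Cho [6]. Approximate message passing reaches capacity with power allocation [7] or with spatial coupling [8], [9]. Rush and Venkataramanan [10] point out that the proved gaps for these fast decoders are not polynomially small, and ask whether spatial coupling does better. Our allocation is a form of spatial coupling, which was developed for compressed sensing in [11], [12]. Li and Wei [13] analyze message passing over many iterations by a different method.

Matching decoding curves is a standard principle for erasure codes, and Luby's overhead of order $\sqrt k\log^2k$ for $k$ symbols [14] is the model for our result. Among other code families, polar codes reach a gap near $n^{-1/4.714}$ on the Gaussian channel [15]. With large kernels they reach $n^{-1/2+a}$, for any fixed $a>0$, on discrete-input channels [16], [17]. Their encoders act jointly on the whole message.

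## II. Power Allocation

Fix $P,\sigma^2,\alpha>0$. Let $B=\lceil n^\kappa\rceil$, where $\kappa$ is fixed and sufficiently large in terms of these three. Throughout, $n$ is large, (1) holds, and $K$ denotes constants depending only on $P,\sigma^2,\alpha,\kappa$. Put
$$\ell=\log n,\qquad D=\lfloor n\Delta/\ell^3\rfloor,\qquad E=\frac{D^2}{n\ell^9},\qquad \eta=\frac{\ell^2E}{D}.$$
We will repeatedly use
$$E\ge\ell^3/2,\qquad \sqrt{nE}=D/\ell^{9/2},\qquad n\eta=D/\ell^7,\qquad E+n/D\le 2D/\ell^9 .$$

The bands are indexed by integers $|r|\le r_0=\lfloor2\log(n/(\ell D))\rfloor$. Their nominal sizes are $n_r=n_0e^{-|r|/2}$, normalized so that $\sum_r n_r=n-\ell^{5/2}D$. Thus $n_{r_0}\asymp\ell D$. Set $m_r=n_r+K_1\ell D$, with $K_1\ge1$ to be chosen in the proof of Theorem 7.

Write $\operatorname{sig}(x)=1/(1+e^{-x})$ and $b=\log(B-1)$, and let $Z$ be standard normal. A Bernoulli$(1/B)$ variable seen in Gaussian noise at signal-to-noise ratio $s$ has minimum mean square error $\psi(s)/B$, where
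$$\psi(s)=\mathbb E\operatorname{sig}(b-s/2-\sqrt sZ).$$
For a constant $A\ge1$, put $b'=b/A$ and
$$\varphi(t)=\sigma^2+P\,\mathbb E\operatorname{sig}(Z/\sqrt{b'}-t),\qquad \theta^\circ_r(t)=\frac{n_r}{\varphi(t-r)},$$
$$p_r(u)=P\operatorname{sig}'(u-r),\qquad \Theta_u(t)=\sum_rp_r(u)\,\theta^\circ_r(t).$$
The intention is that band $r$ has noise plus interference $\varphi(t-r)$ at time $t$. A column with variance $\lambda p_r(u)$ in band $r$ then has signal-to-noise ratio $\lambda\Theta_u(t)$. With $\Phi$ the normal distribution function,
$$\int_{\mathbb R}p_r(u)\,\Phi\big((u-t)\sqrt{b'}\big)\,du=\varphi(t-r)-\sigma^2. \tag{2}$$
So we seek a mixture of scales $\lambda$ whose error decays as $\Phi((u-t)\sqrt{b'})$.

**Lemma 1:** There are $A\ge1$ and $\delta>0$, depending only on $P,\sigma^2$, with the following property. For each $|u|\le r_0$ there is a nonnegative measure $\pi_u$, measurable in $u$ and of mass within $e^{-\delta b}$ of $1$, such that
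$$\sup_t\Big|\int\psi(\lambda\Theta_u(t))\,\pi_u(d\lambda)-\Phi\big((u-t)\sqrt{b'}\big)\Big|\le e^{-\delta b}.$$
On its support, $b\le\lambda\Theta_u(u)\le4b$ and $\lambda\Theta_u(\infty)\ge2b(1+\delta)$.

*Proof.* Constants in this proof depend only on $P,\sigma^2$. Put $y(t)=\log(\Theta_u(t)/\Theta_u(u))$, an increasing function.

In the strip $|\operatorname{Im}t|\le1$, the function $\varphi$ is analytic with real part at least $\sigma^2$. Hence $\Theta_u(t)/\Theta_u(u)$ is analytic and bounded there. The band nearest $u$ supplies a constant fraction of $\Theta_u(u)$, so $y'(u)$ is bounded below. Therefore $y$ has an analytic inverse $t(y)$ on a fixed disc about $0$. The bounds on $t(y)-u$ and $t'(0)^{\pm1}$ are uniform in $n,u,A$.

Let $f_1$ be the density of $y(u+Z/\sqrt{b'})$, and let $f_0(y)=-\frac d{dy}\psi(2be^y)$. Near $0$,
$$f_1(y)=\sqrt{b'/2\pi}\;t'(y)\,e^{-b'(t(y)-u)^2/2},$$
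$$f_0(y)=\sqrt{b/\pi}\;e^{-b\sinh^2(y/2)}\,e^{y/2}\int\frac{e^x}{(1+e^x)^3}\exp\Big(\frac{x(1-e^{-y})}2-\frac{x^2e^{-y}}{4b}\Big)dx .$$
The second formula follows from $\frac d{ds}\mathbb Ef(s/2+\sqrt sZ)=\frac12\mathbb E(f'+f'')(s/2+\sqrt sZ)$.

Both have the form $\sqrt M\,a(y)e^{-MS(y)}$, with $M=b'$ or $b$. Here $a,S$ are analytic and bounded on a fixed disc, $S(0)=S'(0)=0$, and $a(0),S''(0)$ are bounded below. Truncate both functions to $[-y_1,y_1]$, for a small constant $y_1$. By Gaussian tail bounds, this removes exponentially small mass.

Write $\hat f(z)=\int e^{zy}f(y)\,dy$. For complex $|z|\le\delta_0M$, with $\delta_0$ small, let $y_z$ solve $S'(y_z)=z/M$. Move the contour to the horizontal line through $y_z$. The vertical ends make an exponentially small relative contribution, and Laplace's method gives, uniformly,
$$\hat f(z)=(1+o(1))\,a(y_z)\sqrt{2\pi/S''(y_z)}\;e^{zy_z-MS(y_z)}.$$
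So $\log\hat f$ is analytic on this disc. On the disc of half the radius, Cauchy's estimates give
$$(\log\hat f)''(z)=\frac1{MS''(y_z)}+O(M^{-2}),\qquad (\log\hat f)'(0)=O(1/M).$$

Put $\Lambda=\log(\hat f_1/\hat f_0)$, $v=1/(b't'(0)^2)$ and $\omega_0=\delta_1b'$. Taking $\delta_1$ small and $A$ large ensures
$$|\Lambda''(z)/v-1|\le0.01\quad\text{for }|z|\le2\omega_0,\qquad \mathcal I:=[\Lambda'(-\omega_0),\Lambda'(\omega_0)]\subset[-y_1/2,y_1/2].$$
Also $\Lambda(0)=o(1)$. Define
$$\bar\pi(y)=\frac1{2\pi i}\int_{-i\omega_0}^{i\omega_0}e^{\Lambda(z)-zy}\,dz .$$
For $|\omega|\ge\omega_0$, shifting the contour in $\hat f_1(i\omega)$ by a small fixed height bounds it by $1/|\omega|$ times an exponentially small factor. By Plancherel's identity, $f_0*\bar\pi-f_1$ is exponentially small in $L^2$.

It remains to obtain positivity. For real $y$, let $\zeta$ minimize $\Lambda(x)-xy$ on $[-\omega_0,\omega_0]$, and move the contour defining $\bar\pi(y)$ to $\operatorname{Re}z=\zeta$. On the two horizontal pieces the integrand has modulus at most $e^{\Lambda(0)-0.49v\omega_0^2}$, which is exponentially small. If $y\notin\mathcal I$, the same bound holds on the vertical piece. If $y\in\mathcal I$, the vertical piece is a positive multiple of
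$$\int_{-\omega_0}^{\omega_0}e^{-v\omega^2(1+e(\omega))/2}\,d\omega,\qquad|e(\omega)|\le0.01 .$$
This integral is real by conjugate symmetry. It is positive because it differs from $\sqrt{2\pi/v}$ by less than one percent.

Thus $\bar\pi$ is uniformly exponentially close to a nonnegative function $\pi_+$ supported in $\mathcal I$. Since $f_0*\pi_+$ and $f_1$ have bounded support, they are exponentially close in $L^1$. Let $\pi_u$ be the image of $\pi_+(y)\,dy$ under $\lambda=2be^{-y}/\Theta_u(u)$. Integrating $f_0*\pi_+-f_1$ over $(y(t),\infty)$ gives the approximation. The support bounds follow from $|y|\le y_1/2$ and $y(\infty)\ge y_1$. ∎

Let $\nu(du,d\lambda)=\lambda^{-1}\pi_u(d\lambda)\,du$ on $|u|\le r_0$, and let $|\nu|$ be its mass. Take $L=\lfloor|\nu|\rfloor$ and $N=BL$.

Each column $i$ independently draws a type $(u,\lambda)$ from $\nu/|\nu|$. Its entries in band $r$ are independent normals with mean zero and variance $w_{ri}=\lambda p_r(u)$. The types are part of the code and are known to the decoder. For a random type $w$, put
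$$P_r=L\,\mathbb Ew_r,\qquad M_r(\theta)=L\,\mathbb E\Big[w_r\,\psi\Big(\sum_{r'}w_{r'}\theta_{r'}\Big)\Big].$$
The function $M_r$ decreases in every coordinate and is at most $P_r$.

**Lemma 2:** We have $L\asymp n/\ell$ and $P_r\le P+K/n$. Every type satisfies
$$w_r\le K\ell/m_r,\qquad 2b(1+\delta)\le\sum_rn_rw_r/\sigma^2\le K\ell. \tag{3}$$
Moreover, for all $t\in[-\infty,\infty]$,
$$\sigma^2+M_r(\theta^\circ(t))\le\varphi(t-r)+K/n, \tag{4}$$
and $\log\binom NL\ge n(\mathcal C-\Delta)$.

*Proof.* Take $\kappa$ large enough that $e^{-\delta b}\le1/n$. Everything except the rate follows from Lemma 1 and (2), using $m_r\le Kn_r$ and $\int_{|u|\le r_0}\Theta_u(u)\,du\asymp n$.

Let $h_2$ be the binary entropy in nats. The identity between entropy and integrated mean square error [18] reads $Nh_2(1/B)=\frac L2\int_0^\infty\psi(s)\,ds$. Hence
$$Nh_2(1/B)\ge\frac12\int\sum_rM_r(\theta)\,d\theta_r$$
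along any coordinatewise increasing path from $0$.

Use the segment from $0$ to $\theta^\circ(-\infty)$, followed by the curve $\theta^\circ$. On the curve,
$$M_r\ge\varphi(t-r)-\sigma^2-Ke^{|r|-r_0}-K\ell/n .$$
The last two terms cover the truncation of $u$, the error in Lemma 1 and the rounding of $L$. On the segment, $M_r$ is at least its value at the endpoint. The main terms contribute
$$\frac{n_r}2\Big[\frac P{P+\sigma^2}+\int_{\sigma^2}^{\sigma^2+P}\frac{x-\sigma^2}{x^2}\,dx\Big]=n_r\mathcal C$$
in band $r$. The other terms cost at most $K\ell D$ in total.

By Stirling's formula, $\log\binom NL\ge Nh_2(1/B)-\ell$. This is at least $n\mathcal C-K\ell^{5/2}D\ge n(\mathcal C-\Delta)$. ∎

## III. The Decoder

We first describe the operations within one band, omitting its index $r$. Put $g=D/m$ and $j_0=\lceil\log_2(m/D)\rceil$. For each $j=1,\dots,j_0$, the band has a *group* of $m^{(j)}=\lceil2^{-j}m\rceil$ rows and a *test set* of $D$ rows. All bands together use at most $\sum_rn_r+K\ell^2D\le n-\ell^2D$ rows. The remaining rows of $X$ are zero.

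On any group or test set, $Y=G\gamma+\epsilon$, where $G$ is standard Gaussian and $\gamma_i=\sqrt{w_{ri}}\,\beta_i$. The decoder appends $n$ independent Gaussian *dummy* columns to $G$. The corresponding coordinates of $\gamma$ are zero.

**Statistics of a Group:** Initially $q_0=Y/\|Y\|$, $\Pi_0=0$, and the group outputs $Z_0=G^Tq_0$.

Later, vectors are *presented* to the group. Each is orthonormalized against those presented before, giving $e_k$; it is skipped if it lies in their span. Let $\Pi_k$ project onto the span of $e_1,\dots,e_k$. Let $q_k$ be the normalized part of $Ge_k$ orthogonal to $q_0,\dots,q_{k-1}$. The group outputs
$$Z_k=-(I-\Pi_k)G^Tq_k .$$

A test set, asked about a unit vector $e$, answers $(Ge)^TY/D$. The answer is rounded to a multiple of $1/n$ and clipped to $[-n,n]$.

**Delayed Cancellation:** The band receives orthonormal directions $x_1,x_2,\dots$, one at a time. Let $\Pi$ project onto the span of those received so far.

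A *block* of level $l\in\{1,\dots,j_0\}$ is an interval $I=(\tau-2^l,\tau]$, where $\tau$ is a positive multiple of $2^l$. Let $U_I$ be the span of its directions. The block is *finished* on arrival of direction number $\tau+2^{l+1}$, with lower levels handled first. At that moment an estimate $v_I\in U_I$ of the projection $P_{U_I}\gamma$ is formed and is presented to all groups $j\le l$. For group $l$ itself, this presentation is called *primary*.

To form $v_I$, let $S_0=U_I$. For $1\le j<l$, let $S_j$ be the span of the $v_{I'}$ over blocks $I'\subsetneq I$ of level at least $j$. Let $F_j=S_{j-1}\ominus S_j$, so that
$$U_I=F_1\oplus\dots\oplus F_{l-1}\oplus S_{l-1},\qquad\dim F_j\le2^{l-j+2}.$$
These spaces are known once direction $\tau+2^l$ has been handled.

During the window $(\tau+2^l,\tau+2^{l+1}]$, group $j<l$ has $2^{l-j}$ primary presentations. Let $f_j$ be the projection onto $F_j$ of the sum of their outputs. Ask test set $l$ about an orthonormal basis of
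$$S_{l-1}+\operatorname{span}(f_1,\dots,f_{l-1}),$$
a space of dimension at most $l+1$. The answers are the coordinates of $v_I$ in that basis.

**Soft Decisions:** Let $v$ be the sum of the $v_I$ over the maximal finished blocks. For each group, put $\hat V_k=\max\{\sigma^2,\ \sigma^2+P_r-\|\Pi_kv\|^2\}$ and
$$\hat c_0=\sqrt{m^{(j)}/\hat V_0},\qquad\hat c_k=\sqrt{m^{(j)}}\,\frac{\langle v,e_k\rangle}{(\hat V_{k-1}\hat V_k)^{1/2}}\quad(k\ge1).$$
Summing over all outputs of all groups of band $r$, set
$$H_r=\sum\hat c_k\,(Z_k+\hat c_k\Pi_kv),\qquad\hat\theta_r=\sum\hat c_k^2 .$$
For each true column $i\le N$, set
$$h_i=\sum_r\big(\sqrt{w_{ri}}\,H_{ri}-w_{ri}\hat\theta_r/2\big),\qquad\hat\beta_i=\operatorname{sig}(h_i-b). \tag{5}$$

**Rounds:** Each round begins by recomputing all weights and then $\hat\beta$. In each band, let $\hat\gamma_i=\sqrt{w_{ri}}\,\hat\beta_i$, with zeros in the dummy coordinates, and let $d=\hat\gamma-\Pi\hat\gamma$. If $\|d\|^2<4g$ in every band, the rounds end.

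Otherwise take the first band with $\|d\|^2\ge4g$, and put $J=\lfloor\|d\|^2/4g\rfloor$. Consider the span of $d$ and $J-1$ unused dummy coordinate vectors. Choose an orthonormal basis of it in which every member has inner product $J^{-1/2}$ with $d/\|d\|$. Give these $J$ directions to the band.

The decoder aborts if a band would receive more than $2P/g$ directions. Consequently a band has at most $Km/D$ outputs and test answers, and group $j$ has at most $Km^{(j)}/D$ presentations. The total number of rounds, outputs and answers is at most $T=Kn/D$.

**Final Step:** Round $\hat\beta$ to a binary vector $\bar\beta$. Starting from $x=\bar\beta$, apply $\lceil\ell\rceil$ times the simultaneous update
$$x_i\leftarrow\mathbf 1\big\{X_i^T(Y-Xx)+\|X_i\|^2(x_i-\tfrac12)>\sigma^2b\big\}. \tag{6}$$
Output the result if it is within Hamming distance $s_0=\lfloor D/\ell^{5/2}\rfloor$ of $\bar\beta$. Otherwise output $\bar\beta$.

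The whole procedure takes polynomially many arithmetic operations, square roots and exponentials.

## IV. Reliability

Until the end of the proof of Theorem 7, the $\beta_i$ are independent Bernoulli$(1/B)$ variables. For a group, put $V_k=\sigma^2+\|\gamma-\Pi_k\gamma\|^2$. The next lemma is a form of the distributional analysis in [5], [6].

**Lemma 3:** Given the types, $\beta$, and the earlier outputs and answers, output $k$ of group $j$ can be represented as
$$Z_k=(I-\Pi_k)\tilde Z_k,\qquad\tilde Z_k=(c_k+\xi_k)\gamma+z_k .$$
Here $\chi_k^2$ is chi-square with $m^{(j)}-k$ degrees of freedom, $(z_k,z_k')$ is an independent standard normal vector with one extra coordinate $z_k'$, and
$$c_0=\frac{\chi_0}{\sqrt{V_0}},\qquad c_k=\frac{\chi_k\langle\gamma,e_k\rangle}{\sqrt{V_{k-1}V_k}},\qquad\xi_k=-\frac{\langle z_k,\gamma-\Pi_k\gamma\rangle+\sigma z_k'}{V_k}.$$
In particular,
$$\sum_{k'\le k}c_{k'}^2/\chi_{k'}^2=1/V_k. \tag{7}$$

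*Proof.* Put $\bar G=[G,\epsilon/\sigma]$, $\bar\gamma=(\gamma,\sigma)$ and $\mathcal V_k=\operatorname{span}(\bar\gamma,e_1,\dots,e_k)$. The earlier outputs of the group depend on $\bar G$ only through its restriction to $\mathcal V_{k-1}$ and through $\bar G^Tq_{k'}$ for $k'<k$. By induction, given these, the block of $\bar G$ from $\mathcal V_{k-1}^\perp$ to $\{q_0,\dots,q_{k-1}\}^\perp$ is standard Gaussian.

Let $u_k$ be the normalized part of $e_k$ orthogonal to $\mathcal V_{k-1}$. Since $\bar G\mathcal V_{k-1}$ is the span of the earlier $q$'s, the vector $q_k$ is the normalized image of $u_k$ under that block. So $\bar G^Tq_k$ equals $\chi_ku_k$ plus an independent standard normal vector in $\mathcal V_k^\perp$.

With $\bar\gamma_k=\bar\gamma-\Pi_k\gamma$, direct computation gives
$$(I-\Pi_k)u_k=-\frac{\langle\gamma,e_k\rangle}{\sqrt{V_{k-1}V_k}}\,\bar\gamma_k,\qquad P_{\mathcal V_k^\perp}=I-\Pi_k-\frac{\bar\gamma_k\bar\gamma_k^T}{V_k}.$$
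This proves the representation for $k\ge1$. For $k=0$ use $u_0=\bar\gamma/\sqrt{V_0}$. Identity (7) telescopes, because $V_{k-1}-V_k=\langle\gamma,e_k\rangle^2$. ∎

We compare the decoder with an oracle. Let $\tilde c_k$ be $c_k$ rounded to a multiple of $1/n$. Summing over the outputs of band $r$ so far, put
$$\theta_r=\sum\tilde c_k^2,\qquad H_r^*=\sum\tilde c_k\tilde Z_k .$$
Define $h^*$ and $\beta^*$ by (5), with $H^*,\theta$ in place of $H,\hat\theta$.

**Lemma 4:** Except with probability $n^Ke^{-E}$, the following hold in every band throughout the rounds.

(a) $\big|\|\gamma\|^2-P_r\big|\le K\sqrt{\ell E/m}$. In particular $\|\gamma\|^2\le2P$.

(b) $|\chi_k-\sqrt{m^{(j)}-k}|+|\xi_k|\le K\sqrt E$. Each test answer is within $K\sqrt{E/D}$ of $\langle\gamma,e\rangle$.

(c) For the outputs summed in $f_j$ for a block of level $l$, $\|P_{F_j}\sum z_k\|^2\le K4^{l-j}E$.

(d) In each group, the triangular matrix $(\langle z_k,e_{k'}\rangle)_{k'\le k}$ has norm at most $K\sqrt{mE/D}$. Any $n$ rows of the matrix whose columns are the band's $z_k$ form a matrix of norm at most $K\sqrt{n\ell}$.

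(e) $\sum_i\beta_i^*\le n$, and
$$\sum_iw_{ri}(\beta_i-\beta_i^*)^2\le M_r(\theta)+Kg/\ell^2 .$$
If $\theta\ge\theta^\circ(\infty)$ coordinatewise, then also $\|\beta-\beta^*\|^2\le KD/\ell^3$.

(f) In each round, $|\langle\beta-\beta^*,f\rangle|\le\sqrt{D/\ell^3}\,\|f\|$ for the two vectors $f_i=\sqrt{w_{ri}}\,d_i$ and $f_i=w_{ri}(\beta_i^*-\hat\beta_i)$.

*Proof.* Part (a) is Bernstein's inequality with (3). The bounds on $\chi_k$ and $\xi_k$ are Gaussian concentration.

For a test set, Lemma 3 with $k=0$ gives
$$G^TY/D=(\chi^2/D)\gamma+(\chi\sqrt{V_0}/D)\,\zeta,\qquad\zeta\sim N(0,I-\gamma\gamma^T/V_0).$$
Under (a), the density of $\zeta$ is at most $K$ times the standard normal density, as observed in [1]. The questions put to one test set are orthonormal, since blocks of one level are disjoint. If $\zeta$ were standard normal, the successive values $\langle\zeta,e\rangle$ would be independent standard normals. This proves (b).

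In (c), the space $F_j$ is fixed before the relevant $z_k$ are drawn, so a chi-square tail bound applies. (Attach an independent $z_k$ to any skipped presentation.) In (d), the entries of each matrix are independent standard normals. Use the usual Gaussian operator norm bound, with a union bound over the $e^{Kn\ell}$ sets of rows in the second case.

*Proof of (e).* Each $\tilde c_k$ is determined before $z_k$ is drawn. We may therefore realize the process with independent vector Brownian motions $W_r$, independent of $\beta$ and the types, so that $\sum\tilde c_kz_k=W_r(\theta_r)$. Each output uses the next increment, of length $\tilde c_k^2$. Then
$$H_r^*=\theta_r'\gamma+W_r(\theta_r),\qquad\theta_r'=\sum\tilde c_k(c_k+\xi_k).$$
By (b) and (7), $\theta_r\le Kn$. Each $\xi_k$ is conditionally centered normal with variance at most $1/\sigma^2$. The exponential martingale inequality therefore gives $|\theta_r'-\theta_r|\le K\sqrt{nE}$ at all times, outside the allowed probability.

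Let $\mu(\theta)$ be the oracle estimate with $\theta'$ replaced by $\theta$. It differs from $\beta^*$ only where $\beta_i=1$. By (a),
$$\|\beta^*-\mu(\theta)\|_1\le K\ell\sqrt{nE}=KD/\ell^{7/2}. \tag{8}$$

For deterministic $\theta$, the $\mu_i(\theta)$ are posterior means in independent scalar problems. The three sums
$$\sum_i\mu_i,\qquad\sum_iw_{ri}(\beta_i-\mu_i)^2,\qquad\sum_i(\beta_i-\mu_i)^2$$
thus have independent nonnegative terms. The first has mean $L$ and the second has mean $M_r(\theta)$. When $\theta\ge\theta^\circ(\infty)$, the third has mean at most $L\psi(2b(1+\delta))\le1$, by (3) and the choice of $\kappa$.

The actual $\theta$ lies on a grid of spacing $n^{-2}$ with at most $e^{K\ell^2}\le e^E$ points. Apply Bernstein's inequality at every grid point. The three sums are then at most
$$2L+KE,\qquad M_r(\theta)+K\sqrt{\ell E/m},\qquad KE,$$
the last when $\theta\ge\theta^\circ(\infty)$. Since $\sqrt{\ell E/m}\le g/\ell^4$, these bounds and (8) give (e).

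*Proof of (f).* The difficulty is that the coefficients and test answers depend on $\beta$. We handle this by a description-length argument of the kind used in adaptive data analysis [19].

Given the past and $\chi_k$, the vector $\tilde Z_k$ is normal with mean $c_k\gamma$ and covariance
$$I+\frac{(\Pi_k\gamma)(\Pi_k\gamma)^T-(\gamma-\Pi_k\gamma)(\gamma-\Pi_k\gamma)^T}{V_k}.$$
Let $Q$ be the law of the process in which $\tilde Z_k$ is instead $N(\tilde c_k\gamma,I)$, with everything else generated as before.

Under (a), the covariance above differs from $I$ in two directions only, and its eigenvalues lie in $[1/K,K]$. The means differ by at most $K/n$. So for some constant $p>1$, each one-step likelihood ratio has conditional $p$th moment at most $K$ under $Q$. For any event $\mathcal A$ contained in (a), Hölder's inequality gives
$$\mathbb P(\mathcal A)\le K^T\,Q(\mathcal A)^{1-1/p}. \tag{9}$$

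Call the list of all $\tilde c_k$ and all test answers the *record*. Under (b), it takes at most $n^{KT}$ values. Fix one value, and run the process with that list substituted for the true one, so that $\tilde Z_k=\tilde c_k\gamma+z_k$ with prescribed coefficients. Using the same $\beta$, types and $z_k$, this run coincides with the $Q$-process whenever the latter has that record.

In the substituted run, the choice of band at each step is a function of the types and the earlier $\tilde Z_k$. Given the types and all $\tilde Z_k$ so far, the $\beta_i$ are therefore independent with means $\beta_i^*$, and both vectors $f$ are determined. By Hoeffding's inequality, each inequality in (f) fails with probability at most $2e^{-2D/\ell^3}$.

Sum over rounds, bands and records, and apply (9). Since $T\ell+E=o(D/\ell^3)$, the result is at most $e^{-E}$. ∎

The next two lemmas are deterministic consequences of (a)–(f).

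**Lemma 5:** Suppose (a)–(f) hold, and every direction received so far by a band satisfies
$$\sqrt g\le\langle\gamma,x_\tau\rangle\le5\sqrt g. \tag{10}$$
Then, with $K_0$ depending only on $P,\sigma^2$,
$$\theta_r\ge\frac m{\sigma^2+\|\gamma-\Pi\gamma\|^2}-K_0\ell D. \tag{11}$$
Moreover, $H_r-H_r^*=\sum(\hat c_k-\tilde c_k)z_k+\rho$, where
$$\sum(\hat c_k-\tilde c_k)^2\le Km\eta,\qquad\|\rho\|+|\hat\theta_r-\theta_r|\le Km\sqrt\eta. \tag{12}$$

*Proof.* We first show, in order of finishing, that
$$\|v_I-P_{U_I}\gamma\|^2\le K\ell E/D. \tag{13}$$
The right side is $o(g)$. The induction uses only this fact about earlier blocks, so the constant does not grow.

Consider a primary presentation of $v_{I'}$ to group $j$. Earlier presentations to that group come from blocks disjoint from $I'$, because the ancestors of $I'$ finish later. Thus $e_k=v_{I'}/\|v_{I'}\|$. By (10) and the induction hypothesis, $\langle\gamma,e_k\rangle\ge\frac12\sqrt{2^jg}$. Since $m^{(j)}2^jg\ge D$, part (b) gives $c_k+\xi_k\ge\sqrt D/K$.

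Now let $I$ have level $l$, and let $j<l$. Until $I$ is finished, every vector presented to group $j$ either lies in $S_j$ or is orthogonal to $U_I$. In both cases it is orthogonal to $F_j$. Hence
$$f_j=\Big(\sum(c_k+\xi_k)\Big)P_{F_j}\gamma+P_{F_j}\sum z_k,$$
with $2^{l-j}$ terms in each sum. By (c), the squared distance from $P_{F_j}\gamma$ to the span of $f_j$ is at most $KE/D$. Add these errors over $j$, and add the squared errors of the at most $l+1$ test answers. This proves (13).

At each level there are at most $K$ maximal finished blocks. Their spaces are mutually orthogonal, and together they contain all presented vectors. So in every group,
$$\|\Pi_k(v-\gamma)\|^2\le K\eta. \tag{14}$$

*Proof of (11).* Group $j$ has been presented with the estimates of all finished blocks of level at least $j$. These cover all directions except at most the last $3\cdot2^j$. By (10) and (13), its current residual satisfies
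$$V_k\le\sigma^2+\|\gamma-\Pi\gamma\|^2+75\cdot2^jg+K\eta .$$
By (b), each of its $\chi_k^2$ is at least $m^{(j)}-o(D)$. Also $m^{(j)}2^jg\le2D$ and $m\eta=o(D)$. By (7), the group contributes at least
$$\frac{m^{(j)}}{\sigma^2+\|\gamma-\Pi\gamma\|^2}-\Big(\frac{150}{\sigma^4}+o(1)\Big)D$$
to $\theta_r$. Sum over the $j_0\le2\ell$ groups, using $\sum_jm^{(j)}\ge m-D$.

*Proof of (12).* By (a) and (14), each group has $|\hat V_k-V_k|\le K\sqrt\eta$ and $\sum_k\langle v-\gamma,e_k\rangle^2\le K\eta$. By (b),
$$(\chi_k-\sqrt{m^{(j)}})^2\le K(E+m/D),\qquad\sum\xi_k^2\le KmE/D .$$
With (7), these show that the coefficient vectors $\hat c$, $\tilde c$ and $c+\xi$ of the band have norm at most $K\sqrt m$ and lie within $K\sqrt{m\eta}$ of each other. This gives the first bound in (12) and the bound on $\hat\theta_r-\theta_r$.

Substituting $Z_k=(I-\Pi_k)\tilde Z_k$ gives
$$\rho=\Big(\sum(\hat c_k-\tilde c_k)(c_k+\xi_k)\Big)\gamma+\sum\hat c_k\Pi_k\big(\hat c_kv-(c_k+\xi_k)\gamma\big)-\sum\hat c_k\Pi_kz_k .$$
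The first two terms have norm at most $Km\sqrt\eta$, by Cauchy–Schwarz and (14). By (d), the last has norm at most $K\sum_j\sqrt{m^{(j)}}\sqrt{mE/D}\le Km\sqrt\eta$. ∎

**Lemma 6:** If (a)–(f) hold, then (10) always holds and the decoder does not abort. In every round and band,
$$\|\hat\beta-\beta^*\|^2\le KD/\ell^3,\qquad|\langle\gamma-\hat\gamma,d\rangle|\le\sqrt g\,\|d\|,\qquad\|\gamma-\hat\gamma\|^2\le M_r(\theta)+g. \tag{15}$$

*Proof.* Assume that (10) holds for the directions given before the current round. Let $\|x\|_{(n)}$ be the Euclidean norm of the $n$ entries of $x$ largest in absolute value. By (3), (12) and (d), one band contributes to $h-h^*$ a vector with $\|\cdot\|_{(n)}\le K\ell\sqrt{n\eta}$. There are at most $K\ell$ bands, so
$$\|h-h^*\|_{(n)}^2\le K\ell^4n\eta=KD/\ell^3<n .$$

In particular, fewer than $n$ coordinates have $|h_i-h_i^*|>1$. They contribute at most $\|h-h^*\|_{(n)}^2$ to $\|\hat\beta-\beta^*\|^2$. On the other coordinates,
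$$(\hat\beta_i-\beta_i^*)^2\le K\beta_i^*(h_i-h_i^*)^2 .$$
Since $0\le\beta_i^*\le1$ and $\sum_i\beta_i^*\le n$, these contribute at most $K\|h-h^*\|_{(n)}^2$. This proves the first bound in (15).

Write $\beta-\hat\beta=(\beta-\beta^*)+(\beta^*-\hat\beta)$. By (3), (f) and the first bound,
$$|\langle\gamma-\hat\gamma,d\rangle|\le K\sqrt{\ell/m}\,\sqrt{D/\ell^3}\,\|d\|=(K/\ell)\sqrt g\,\|d\| .$$
Similarly, expand $\|\gamma-\hat\gamma\|^2$ and use (f) for the cross term. The result exceeds $\sum_iw_{ri}(\beta_i-\beta_i^*)^2$ by at most $Kg/\ell^2$. With (e), this proves (15).

Suppose the round gives new directions to a band. Then $\|d\|\ge2\sqrt g$ and $\langle\hat\gamma,d\rangle=\|d\|^2$, so $\langle\gamma,d\rangle/\|d\|$ lies between $\|d\|/2$ and $3\|d\|/2$. Divide by $\sqrt J$, where $\|d\|^2/8g\le J\le\|d\|^2/4g$. This gives (10) for the new directions. By Bessel's inequality, the band's total number of directions is then at most $\|\gamma\|^2/g\le2P/g$. ∎

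We can now state the main result.

**Theorem 7:** Fix $P,\sigma^2,\alpha>0$ and any sufficiently large $\kappa$. For all large $n$ and every $\Delta$ satisfying (1), the construction has
$$L\asymp n/\log n,\qquad N=\lceil n^\kappa\rceil L,\qquad\log\tbinom NL\ge n(\mathcal C-\Delta).$$
Its decoder uses at most $n^K$ real operations. For every fixed $\beta\in\{0,1\}^N$ with $L$ ones, the following hold, with probability taken over the dictionary, the dummy columns and the noise.

1. Except with probability $\exp(-n\Delta^2/(\log n)^{16})$, we have $\|X\beta\|^2\le nP$ and the output differs from $\beta$ in at most $\Delta L/\log n$ coordinates.
2. Except with probability $n^{-\alpha}$, the output equals $\beta$.

*Proof.* Continue with Bernoulli coefficients, and suppose (a)–(f) hold.

*The rounds do not end early.* When they end, $\|d\|^2<4g$ in every band. By (15),
$$\|\gamma-\Pi\gamma\|^2\le\|\gamma-\hat\gamma+d\|^2\le M_r(\theta)+9g .$$
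Insert this in (11), and choose $K_1=2(K_0+1)(\sigma^2+P)+1$. Then for every $r$,
$$\theta_r\ge\frac{n_r}{\sigma^2+M_r(\theta)}+2D .$$
Since $M_r\le P+K/n$, this gives $\theta\ge\theta^\circ(-\infty)$. If $\theta\ge\theta^\circ(t)$, then monotonicity and (4) give $\theta_r\ge\theta_r^\circ(t)+D$ for every $r$. The set of such $t\in[-\infty,\infty]$ is therefore nonempty, open and closed. Hence $\theta\ge\theta^\circ(\infty)$.

Now (e) and (15) give $\|\beta-\hat\beta\|^2\le KD/\ell^3$. So $\bar\beta$ has at most $s_0$ mistakes, and the output has at most $2s_0\le\Delta L/\ell$.

*Energy.* Given $\gamma$, the energy in a band is $\|\gamma\|^2$ times a chi-square variable with one degree of freedom per row. By (a) and chi-square concentration, the total exceeds $P$ times the number of rows used by at most $K\ell\sqrt{\ell nE}=o(D)$, except with probability $K\ell e^{-E}$. At least $\ell^2D$ rows are zero, so $\|X\beta\|^2\le nP$.

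*Exact recovery.* Given the types, the entries of $X$ are independent normals of variance at most $K/D$. The variances in one column sum to at most $K\ell$. For a fixed unit vector $x$, Bernstein's inequality shows that $\|Xx\|^2$ is within $K(\sqrt{\ell t/D}+t/D)$ of its mean, except with probability $2e^{-t}$.

Take $t=Ks_0\ell$, and use a $1/4$-net on each support of size $2s_0+1$. Except with probability $e^{-s_0}$, every principal submatrix of $X^TX$ of that size is within $o(1)$ of its conditional mean, which is diagonal. Let $R$ be the off-diagonal part of $X^TX$. Then those submatrices of $R$ have norm at most $\sigma^2/2$. Also, by (3), $s_i:=\|X_i\|^2/\sigma^2\ge2b(1+\delta/2)$ for all $i$.

The statistic in (6), divided by $\sigma^2$, equals
$$O_i+(R(\beta-x))_i/\sigma^2,\qquad O_i=X_i^T\epsilon/\sigma^2+s_i(\beta_i-\tfrac12).$$
Given $X$ and $\beta$, the variable $O_i$ is $N(\pm s_i/2,s_i)$. For some $\delta'>0$ depending only on $P,\sigma^2$, Gaussian tail bounds give
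$$\mathbb P(O_i\le b+1\mid\beta_i=1)\le e^{-\delta'b},\qquad\mathbb P(O_i\ge b-1\mid\beta_i=0)\le e^{-b-\delta'b}.$$
So none of these events occurs, except with probability $KLe^{-\delta'b}$.

In that case an update can be wrong at $i$ only if $|(R(\beta-x))_i|\ge\sigma^2$. Suppose $x$ has $k\le s_0$ mistakes. The norm bound on $R$ shows that any set of at most $s_0+1$ such indices has size at most $k/4$. Each update therefore divides the number of mistakes by at least four. The iteration reaches $\beta$, and its result is accepted.

*Fixed support.* The event $\sum_i\beta_i=L$ has probability at least $1/(K\sqrt n)$, so conditioning on it multiplies the failure bounds by at most $K\sqrt n$. We have $n^Ke^{-E}\le\exp(-n\Delta^2/\ell^{16})\le e^{-\ell^2}$. For large $\kappa$ we also have $K\sqrt n\,Le^{-\delta'b}\le n^{-\alpha}/2$. Finally, the columns are exchangeable and the decoder treats them symmetrically. The failure probabilities are thus the same for all supports of size $L$. ∎

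As in [1], an algebraic outer code converts a small fraction of mistakes into a small block error probability.

**Corollary 8:** Fix $P,\sigma^2$. For large $n$ and $(\log n)^{10}/\sqrt n\le\Delta\le\mathcal C/2$, there is a code of length $n$ and rate at least $\mathcal C-\Delta$ in which every codeword has energy at most $nP$. Given its polynomial-size description, encoding and decoding take polynomially many real operations. Its average block error probability is at most $\exp(-n\Delta^2/(\log n)^{17})$.

*Proof.* Reserve $\lceil n\Delta/4\mathcal C\rceil$ channel uses, and apply Theorem 7 to the others with gap $\Delta/2$. Fix a dictionary and dummy columns for which part 1 holds on average over supports. Index the supports by enumerative coding [20], and replace any codeword of excessive energy by zero.

In the reserved uses, send the syndrome of $\beta$ for a shortened binary BCH code of length $N$ that corrects the number of mistakes allowed in part 1. The syndrome has $O(n\Delta/\log n)$ bits. A concatenated code [21] of fixed positive rate with inputs $\pm\sqrt P$ delivers it in polynomial time, with error probability $e^{-n\Delta/K}$. BCH decoding then removes the remaining mistakes. ∎
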